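\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{itemsep=0pt,topsep=.6ex,leftmargin=6ex}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}

\title{Relative Interior Rule via Cones of Feasible Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

Block-coordinate minimization replaces an optimization problem by a
succession of smaller ones: a block of variables is freed, optimized
exactly, and frozen again. On a convex problem with constraints or with
a non-smooth objective, the process can stall at a non-optimal point.
It is nevertheless widely used for such problems, for instance in
max-sum diffusion~\cite{Werner07} and TRW-S~\cite{Kolmogorov06} for
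MAP inference in graphical models.

Where the process stalls depends on how ties among block minimizers are
broken. Werner and Pr\r{u}\v{s}a~\cite{WP19} introduced the \emph{relative
interior rule}, which selects a relative interior point of the set of
block minimizers. They proved that if this rule never improves the
objective from a given point then no other rule does, and they
identified the set that its iterates approach. The theory is applied to
message passing in~\cite{WPD20} and related to constraint propagation in
linear programs in~\cite{DW20}. For a particular update on
piecewise-affine objectives, a stronger convergence result is given
in~\cite{VW24}.

The only proof for general convex problems that we know of is that
of~\cite{WP19}. It reduces the problem to a linear objective and
develops a structure theory of the faces that contain local minima,
using a construction with two crossing line segments. It then follows
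the iterates through relative interiors and boundaries of faces, and
obtains convergence from a uniform bound on the number of idle rounds.
We give a short proof that needs none of these steps. To each point we
attach the cone of feasible directions of the epigraph. Whether a point
obeys the rule can be read off this cone, and the effect of an iteration
on the cone is found by adding two vectors (Lemma~\ref{th:step}).
Applied forwards, this lemma shows that no rule escapes from a point
where the relative interior rule has stalled. Applied backwards, it
shows that the cones form an increasing chain while the objective is
constant.

The results and the notions of local minima are due to~\cite{WP19}, and
so is the idea of stopping a chain by counting dimensions. Our chain of
cones is akin to the propagation of active constraints in~\cite{DW20}.
Describing faces and relative interiors by feasible directions is
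standard; see \cite[Propositions 2.4 and~3.8]{DMR21} and
also~\cite{Scott26}. We prove what we need of it. The limit argument is
the classical one of Zangwill~\cite{Zangwill69} and
LaSalle~\cite{LaSalle76}, a form of which appears
in~\cite[Theorem~19]{WP19}.

\section{Main Results}
\label{sec:main}

Let $V$ be a finite-dimensional real vector space, $X\subseteq V$ a
convex set, and $f\colon X\to\R$ a convex function. The blocks are
modelled by a non-empty finite set~$\II$ of subspaces of~$V$. For
$x\in X$ and $I\in\II$, we write $M_I(x)$ for the convex set of all
minimizers of~$f$ on $X\cap(x+I)$. An iteration with arbitrary
tie-breaking has the form
\begin{equation}
x_{n+1}\in M_{I_n}(x_n),
\label{eq:any}
\end{equation}
and the relative interior rule is the stronger requirement
\begin{equation}
x_{n+1}\in \ri M_{I_n}(x_n),
\label{eq:ri}
\end{equation}
where $\ri C$ is the interior of~$C$ within its affine hull $\aff C$.
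In both cases the values $f(x_n)$ do not increase. Unless said
otherwise, a sequence $(x_n)$ is infinite, starts at $x_1\in X$, and
uses subspaces $I_n\in\II$ among which every member of~$\II$ occurs
infinitely often.

A \emph{face} of a convex set~$C$ is a convex subset of~$C$ that
contains $a$ and~$b$ whenever it contains $\alpha a+(1-\alpha)b$ with
$a,b\in C$ and $0<\alpha<1$. Let $F(C,a)$ be the smallest face of~$C$
containing~$a$. We put
\[
E=\{\,(x,t)\in X\times\R \mid f(x)\le t\,\},
\qquad \bar x=(x,f(x)).
\]
Following~\cite{WP19}, a point $x\in X$ is
\begin{itemize}
\item a \emph{local minimum} if $x\in M_I(x)$ for all $I\in\II$,
\item an \emph{interior local minimum} if $x\in\ri M_I(x)$ for all
$I\in\II$,
\item a \emph{pre-interior local minimum} if $\bar x\in F(E,\bar z)$ for
some interior local minimum~$z$.
\end{itemize}
In~\cite{WP19}, the last notion is defined for linear~$f$ by
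$x\in F(X,z)$, and a non-linear~$f$ is handled by passing to the
epigraph~$E$, which gives the definition above. For linear~$f$ the two
conditions agree, because the linear bijection $(x,t)\mapsto(x,t-f(x))$
takes $E$ to $X\times[0,\infty)$, and hence $F(E,\bar z)$ to
$F(X,z)\times\{0\}$.

The main theorem of~\cite[\S2]{WP19} consists of four statements that
compare the two rules and one statement on convergence:
\begin{enumerate}[label=(\Alph*)]
\item Under~\eqref{eq:ri}, a sequence that starts at an interior local
minimum consists of interior local minima.
\item Under~\eqref{eq:ri}, a sequence that starts at a pre-interior
local minimum reaches an interior local minimum.
\item Under~\eqref{eq:any}, a sequence that starts at a pre-interior
local minimum has $f(x_n)=f(x_1)$ for all~$n$.
\item Under~\eqref{eq:ri}, a sequence that does not start at a
pre-interior local minimum has $f(x_n)<f(x_1)$ for some~$n$.
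\item Let $X$ be closed and $f$ continuous. If \eqref{eq:ri} is carried
out by continuous maps applied in a cyclic order and $(x_n)$ is bounded,
then the distance from~$x_n$ to the set of pre-interior local minima
tends to zero.
\end{enumerate}
We prove (A)--(D) in Theorem~\ref{th:main} and (E) in
Theorem~\ref{th:conv}. The assumptions on $X$ and~$f$ in~(E) always hold
in the setting of~\cite[\S2]{WP19}, where $X$ is closed and $f$ is a
finite convex function on all of~$V$, hence continuous
\cite[Corollary~10.1.1]{Rockafellar70}.

As an example, take $f(\xi,\eta)=\max\{\xi,\eta,0\}$ on $X=\R^2$ and
let $\II$ consist of the two coordinate axes. The interior local minima
form the open quadrant $\xi,\eta<0$, and the pre-interior ones form its
closure. The remaining local minima lie on the ray $\xi=\eta>0$.
Rule~\eqref{eq:any} may stay at $(1,1)$ indefinitely. Rule~\eqref{eq:ri}
must leave this point, say for $(0,1)$, after which a vertical step
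lowers the objective. From the origin, rule~\eqref{eq:ri} may move to
$(-1,0)$ and then to the interior local minimum $(-1,-1)$.

\section{Cones of Feasible Directions}
\label{sec:cones}

For $x\in X$, the cone of feasible directions of~$E$ at~$\bar x$ is
\[
K(x)=\{\,\lambda(a-\bar x)\mid a\in E,\ \lambda>0\,\}\subseteq V\times\R .
\]
We do not take its closure. It contains~$0$ and is closed under positive
scaling. As $E$ is convex, it is also closed under addition.

We call a cone $K=K(x)$ \emph{$I$-balanced} if
\begin{equation}
(v,s)\in K,\quad v\in I,\quad s\le0
\qquad\Longrightarrow\qquad
s=0,\quad (-v,0)\in K,
\label{eq:balanced}
\end{equation}
and \emph{balanced} if this holds for all $I\in\II$. In words, every
non-ascending direction within a block is level and can be reversed.

We will use the textbook description of the relative interior
\cite[Theorem~6.4]{Rockafellar70}: for a point~$x$ of a convex
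set $C\subseteq V$,
\begin{equation}
x\in\ri C
\qquad\Longleftrightarrow\qquad
\forall y\in C\;\;\exists\epsilon>0\colon\;\; x+\epsilon(x-y)\in C .
\label{eq:prolong}
\end{equation}
(Here $\Rightarrow$ is clear. For $\Leftarrow$, take $y_i\in C$ such
that the vectors $y_i-x$ are a basis of $(\aff C)-x$. The convex hull
of~$x$, the points~$y_i$ and the points $x+\epsilon_i(x-y_i)$ is a
neighborhood of~$x$ in $\aff C$.)

\subsection{Characterization of Local Minima}

The first two lemmas translate the definitions from \S\ref{sec:main}
into the language of cones.

\begin{lemma}
\label{th:face}
For $x,z\in X$ we have
\[
K(x)\subseteq K(z)
\quad\Longleftrightarrow\quad
\bar z-\bar x\in K(z)
\quad\Longleftrightarrow\quad
\bar x\in F(E,\bar z).
\]
\end{lemma}

\begin{proof}
In the first equivalence, $\Rightarrow$ holds because
$\bar z-\bar x\in K(x)$, and $\Leftarrow$ holds because
$a-\bar x=(a-\bar z)+(\bar z-\bar x)$ for every $a\in E$.

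For the second, consider the convex set
$G=\{\,a\in E\mid \bar z-a\in K(z)\,\}$, which contains~$\bar z$. It is
a face of~$E$: if $c=\alpha a+(1-\alpha)b\in G$ with $a,b\in E$ and
$0<\alpha<1$, then
$\alpha(\bar z-a)=(\bar z-c)+(1-\alpha)(b-\bar z)\in K(z)$, so $a\in G$,
and likewise $b\in G$. Every face containing~$\bar z$ contains~$G$,
since $a\in G$ means that $\bar z=(a+\lambda b)/(1+\lambda)$ for some
$b\in E$ and $\lambda>0$. Hence $G=F(E,\bar z)$.
\end{proof}

\begin{lemma}
\label{th:balanced}
For $x\in X$ and $I\in\II$, we have $x\in\ri M_I(x)$ iff $K(x)$ is
$I$-balanced.
\end{lemma}

\begin{proof}
Let $x\in\ri M_I(x)$ and let $(v,s)=\lambda(y-x,\,t-f(x))$, where
$(y,t)\in E$, $\lambda>0$, $v\in I$ and $s\le0$. Then $y\in X\cap(x+I)$,
so $f(x)\le f(y)\le t\le f(x)$. Thus $s=0$ and $y\in M_I(x)$.
By~\eqref{eq:prolong}, some $u=x+\epsilon(x-y)$ with $\epsilon>0$ lies
in $M_I(x)$, and so $(-v,0)=(\lambda/\epsilon)(\bar u-\bar x)\in K(x)$.

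Conversely, let $K(x)$ be $I$-balanced. For any $y\in X\cap(x+I)$ with
$f(y)\le f(x)$, applying~\eqref{eq:balanced} to $\bar y-\bar x$ gives
$f(y)=f(x)$ and $(x-y,0)\in K(x)$. The former shows that $x\in M_I(x)$.
The latter says that some $u=x+\epsilon(x-y)$ with $\epsilon>0$ has
$u\in X$ and $f(u)\le f(x)$, so $u\in M_I(x)$. This covers every
$y\in M_I(x)$, hence $x\in\ri M_I(x)$ by~\eqref{eq:prolong}.
\end{proof}

From now on we use the two lemmas in the following form:
\begin{itemize}
\item $x$ is an interior local minimum iff $K(x)$ is balanced.
\item $x$ is a pre-interior local minimum iff $K(x)$ is contained in a
balanced cone~$K(z)$.
\end{itemize}
Moreover, since $x_n+I_n=x_{n+1}+I_n$, a step~\eqref{eq:ri} gives
$x_{n+1}\in\ri M_{I_n}(x_{n+1})$. So after every such step,
\begin{equation}
K(x_{n+1}) \text{ is $I_n$-balanced.}
\label{eq:after}
\end{equation}

\subsection{The Effect of Iterations on Cones}

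The whole argument rests on the following observation about one move.

\begin{lemma}
\label{th:step}
Let $x,z\in X$, let $K(z)$ be $I$-balanced, and let
$K(x)\subseteq K(z)$. If $y\in X\cap(x+I)$ and $f(y)\le f(x)$, then
$f(y)=f(x)$ and $K(y)\subseteq K(z)$.
\end{lemma}

\begin{proof}
We have $\bar y-\bar x\in K(x)\subseteq K(z)$, so \eqref{eq:balanced}
gives $f(y)=f(x)$ and $\bar x-\bar y\in K(z)$. Hence
$a-\bar y=(a-\bar x)+(\bar x-\bar y)\in K(z)$ for every $a\in E$.
\end{proof}

\begin{lemma}
\label{th:chain}
Let $x_1,x_2,\ldots$ be a finite or infinite sequence
satisfying~\eqref{eq:ri} on which $f$ is constant. Then
$K(x_1)\subseteq K(x_2)\subseteq\cdots$, and at most $\dim X$ of these
inclusions are strict.
\end{lemma}

\begin{proof}
By~\eqref{eq:after}, Lemma~\ref{th:step} applies to the reversed step,
with $x=z=x_{n+1}$ and $y=x_n$. It gives $K(x_n)\subseteq K(x_{n+1})$.

The sets $L_n=\{\,v\in V\mid (v,0),(-v,0)\in K(x_n)\,\}$ are therefore
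nested subspaces, of dimension at most $\dim X$. We have
$x_{n+1}-x_n\in L_{n+1}$, because
$\bar x_{n+1}-\bar x_n\in K(x_n)\subseteq K(x_{n+1})$ and
$\bar x_n-\bar x_{n+1}\in K(x_{n+1})$. So if $L_n=L_{n+1}$, then
$\bar x_n-\bar x_{n+1}\in K(x_n)$, and $K(x_{n+1})\subseteq K(x_n)$ by
Lemma~\ref{th:face}. Thus each strict inclusion raises $\dim L_n$.
\end{proof}

\begin{theorem}
\label{th:main}
Statements {\rm(A)--(D)} hold.
\end{theorem}

\begin{proof}
(C) Take a balanced cone $K(z)\supseteq K(x_1)$. By Lemma~\ref{th:step}
and induction, $f(x_n)=f(x_1)$ and $K(x_n)\subseteq K(z)$ for all~$n$.

(A) In the proof of~(C) we can take $z=x_1$, so $f(x_n)$ is constant and
$K(x_n)\subseteq K(x_1)$. Lemma~\ref{th:chain} gives the opposite
inclusion. Hence $K(x_n)=K(x_1)$ is balanced.

(B) and (D) Let $(x_n)$ satisfy~\eqref{eq:ri} and let $f(x_n)$ be
constant. By Lemma~\ref{th:chain}, for all large~$n$ the cones $K(x_n)$
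equal a single cone $K\supseteq K(x_1)$. Every $I\in\II$ equals~$I_n$
for arbitrarily large~$n$, so $K$ is balanced by~\eqref{eq:after}. Hence
$x_n$ is an interior local minimum for all large~$n$, and $x_1$ is a
pre-interior local minimum. The first conclusion together with~(C)
gives~(B). The second is the contrapositive of~(D).
\end{proof}

By Lemma~\ref{th:face}, the inclusions of cones found above are
inclusions of smallest faces. So we have also recovered the location of
the iterates described in \cite[Theorems 13--15]{WP19}.

\subsection{Convergence}

We now make the hypotheses of~(E) precise. Let $X$ be closed and $f$
continuous. For every $n\ge1$, let $p_n\colon X\to X$ be a continuous
map such that $p_n(x)\in\ri M_{I_n}(x)$ for all $x\in X$. The order is
cyclic in the sense that, for some~$m\ge1$, we have $I_{n+m}=I_n$ and
$p_{n+m}=p_n$ for all~$n$, and $\{I_1,\ldots,I_m\}=\II$. A subspace may
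occur several times in a cycle. Distances are taken in any metric that
induces the usual topology.

\begin{theorem}
\label{th:conv}
Let $x_1\in X$ and $x_{n+1}=p_n(x_n)$. Then every limit point of $(x_n)$
lies in the set~$Y$ of pre-interior local minima. The distance
from~$x_n$ to~$Y$ tends to zero along every bounded subsequence. In
particular, {\rm(E)} holds.
\end{theorem}

\begin{proof}
Let $x_{n_k}\to y$, so $y\in X$. Passing to a subsequence, we may assume
that all~$n_k$ are congruent modulo~$m$ to one $r\ge1$. Restart the
method from~$y$ by putting $y_0=y$ and $y_{j+1}=p_{r+j}(y_j)$. By
continuity, $x_{n_k+j}\to y_j$ for each~$j$. Since the values $f(x_n)$
do not increase,
\[
f(y_j)=\lim_{k\to\infty}f(x_{n_k+j})=\inf_n f(x_n)
\qquad\text{for all } j\ge0 .
\]
Thus $(y_j)$ follows rule~\eqref{eq:ri} and never lowers~$f$, so
$y\in Y$ by~(D).

If the second claim failed, some bounded subsequence would stay at
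distance at least $\delta>0$ from~$Y$. It would have a limit point
outside~$Y$, contradicting the first claim.
\end{proof}

In \cite[Corollaries 20 and~25]{WP19}, these conclusions are drawn for
the subsequence sampled once per $\dim X+1$ cycles, by means of the bound
in \cite[Theorem~18]{WP19}. We did not need that bound, but it also
follows from our lemmas. By a \emph{round} we mean a run of consecutive
iterations that uses every member of~$\II$.

\begin{corollary}
Let $x_N$ be obtained from~$x_1$ by $\dim X+1$ rounds of
iterations~\eqref{eq:ri}. If $f(x_N)=f(x_1)$, then $x_N$ is an interior
and $x_1$ a pre-interior local minimum.
\end{corollary}

\begin{proof}
By Lemma~\ref{th:chain}, the cone stays the same throughout some round.
This cone is balanced by~\eqref{eq:after}, so by Lemmas~\ref{th:step}
and~\ref{th:chain} it does not change afterwards. Hence $K(x_N)$ is
balanced and contains $K(x_1)$.
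\end{proof}

\end{document}
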